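\documentclass{llncs}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Ep}{\mathcal{E}_{\mathrm{p}}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\operatorname{alph}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\pop}{\mathit{pop}}
\newcommand{\ldel}{l\mbox{-}\mathit{del}}
\newcommand{\enq}[1]{{!}#1}
\newcommand{\deq}[1]{{?}#1}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\zero}{\mathit{zero}}

\title{Repair of Information Flow Properties\\ under Several Declassification Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A language satisfies a declassification policy when it is closed under
the Orwellian observer that erases the confidential events not yet
declassified. We ask whether a regular language can be repaired, by
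removing or by adding as few behaviours as possible, so that it
satisfies several policies at once. For any number of policies of which
at most one is selective, we prove that the iteration of the observers
is a rational relation, so both repairs are effectively regular. For two
arbitrary policies we prove a dichotomy, with a coNP-complete graph
criterion: either the iteration is rational, or it is undecidable
whether a secure sublanguage can retain a behaviour from a given regular
set. For one fixed pair of selective policies, the least secure
extensions of regular languages encode all recursively enumerable sets.

\keywords{Information flow, Selective declassification, Orwellian
observers, Iterated transducers, Repair, Undecidability.}
\end{abstract}

\section{Introduction}

\paragraph{Motivations.}
Many information flow properties say that a system must also be able to
perform what an agent sees of its behaviours. B\'erard and
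Mullins~\cite{BM14} write such properties as inclusions $\Obs(L)
\subseteq L$, where $L$ is the language of the system and $\Obs$ is a
rational observer. Two of their main examples are intransitive
non-interference (INI) and its version with selective declassification
(INISD), due to Best and Darondeau~\cite{BD12}. Their framework treats
the two alike: both observers are rational and idempotent, and any
conjunction of such properties is decidable on regular languages.

When verification fails, the next task is to repair the system. For one
idempotent observer this is immediate: the least secure extension of $L$
is $L \cup \Obs(L)$ and its greatest secure sublanguage is $L \cap
\Obs^{-1}(L)$. With several agents, a repair made for one of them may
create a leak for another, so the observers have to be iterated. It is
noted in~\cite[Sect.~4.1]{BM14} that the observer for Strict Deletion
has a rational iteration, although rational relations in general do
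not. We ask the same question for families of observers: \emph{which
declassification policies can be iterated together by a finite
transducer, and what happens to repair for the others?}

\paragraph{Contributions.}
We introduce \emph{erasers}, a class of observers covering INI, INISD,
Mantel's Strict Removal and Strict Deletion~\cite{Mantel00}, and prefix
closure. All of these except INISD are given by erasers that we call
\emph{uniform}. We first prove that any finite family of uniform
erasers, together with at most one selective policy, has an effectively
rational iteration (Theorem~\ref{th:one}). The same holds for any finite
family of erasers that is \emph{interlocked}, a condition on the cycles
of a graph over the alphabet (Theorem~\ref{th:inter}).

We then show that this condition is exact for two policies
(Theorem~\ref{th:dich}). For \emph{every} pair that is not interlocked,
the greatest secure sublanguage of some regular language encodes a FIFO
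queue, and it is undecidable whether it meets a given regular set. Four
letters are enough for this to happen. Deciding whether a pair is
interlocked is coNP-complete. Finally, we give a fixed pair of policies
under which the least secure extension of a prefix-closed regular
language can encode any recursively enumerable set
(Theorem~\ref{th:re}). Thus one selective policy can be combined with
arbitrarily many non-selective ones, while two selective policies can
already make repair uncomputable. For families of three or more
observers, our conditions are only sufficient.

\paragraph{Outline.}
Section~\ref{sec:erasers} defines erasers and the repair problems.
Section~\ref{sec:rational} proves the two rationality theorems from a
common gluing lemma. Section~\ref{sec:two} is devoted to pairs of
policies. Earlier work is discussed in Section~\ref{sec:relw}, and
Section~\ref{sec:conc} concludes.

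\section{Erasers and repair}\label{sec:erasers}

Let $A$ be a finite alphabet. We write $\al(w)$ for the set of letters
of a word $w$, and $|w|_c$ for the number of occurrences of $c$ in $w$.
A relation is \emph{rational} if it is realized by a finite transducer.
Images and inverse images of regular languages under rational relations
are effectively regular~\cite{Berstel79}.

\subsection{Erasers}

\begin{definition}[Eraser]
An \emph{eraser} $E$ is given by a set $C_E \subseteq A$ of
\emph{erasable} letters and, for each $c \in C_E$, a set $G_E(c)
\subseteq A$ of \emph{guards} of $c$. The word $E(w)$ is obtained by
deleting, simultaneously, every occurrence of a letter $c \in C_E$ that
has no letter of $G_E(c)$ strictly to its right in $w$. The eraser is
\begin{itemize}
\item \emph{uniform} if all the sets $G_E(c)$ are equal to one set $G_E$,
\item a \emph{policy} if $G_E(c) \cap C_E = \emptyset$ for all $c \in C_E$.
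\end{itemize}
A policy that is not uniform is called \emph{selective}.
\end{definition}

A policy deletes none of its guards, so it is idempotent. In INISD, each
declassification action $d \in D$ reveals the earlier occurrences of a
set $C(d) \subseteq C$ of confidential actions. The corresponding
observer $\Obs_{SD}$ of~\cite[Sect.~3.3]{BM14} is the policy with $C_E =
C$ and $G_E(c) = \{d \in D \mid c \in C(d)\}$, and every policy has this
form.

\begin{example}[Uniform erasers]
Let $C_E = C$. With $G_E = D$ we get the Orwellian projection
$\pi_{V,D}$ that defines INI. With $G_E = \emptyset$ we get the static
projection that defines Strict Removal. With $G_E = C$ we get the
function $\ldel$ of Strict Deletion, which removes the last confidential
event if there is one. For $C_E = G_E = A$, we call this eraser $\pop$:
it removes the last letter of a nonempty word.
\end{example}

\subsection{Secure sublanguages and extensions}

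Let $\E$ be a finite (indexed) family of erasers. A language $L$ is
\emph{$\E$-secure} if $E(L) \subseteq L$ for all $E \in \E$. We write
$\Ep$ for $\E$ with $\pop$ added as a new member, so that $\Ep$-secure
means $\E$-secure and prefix-closed.

A \emph{schedule} is a possibly empty sequence $\sigma = E_1 \cdots E_n$
of members of $\E$. It acts from left to right: $\sigma(w) = E_n(\cdots
E_1(w) \cdots)$. The \emph{iteration} $\E^*$ is the relation formed by
all pairs $(w,\sigma(w))$. The least $\E$-secure language containing $L$
and the greatest one contained in $L$ are, respectively,
\[
L^\uparrow = \E^*(L) \qquad \mbox{and} \qquad
L^\downarrow = \{w \mid \E^*(w) \subseteq L\}.
\]
Since the empty language is secure, the relevant decision problem for
sublanguages is whether some desired behaviour can be kept.

\begin{definition}[Retention]
The \emph{retention problem} for $\E$ is: given deterministic automata
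for $L$ and $F$, does some $\E$-secure sublanguage of $L$ meet $F$?
Equivalently, is $L^\downarrow \cap F$ nonempty?
\end{definition}

Each set $\E^*(w)$ is finite, so the problem is unchanged if the
sublanguage is required to be regular.

\begin{proposition}\label{prop:repair}
Given a transducer for $\E^*$, the languages $L^\uparrow$ and
$L^\downarrow$ are effectively regular for regular $L$. For a fixed
family with rational iteration, the retention problem is in PSPACE.
\end{proposition}
\begin{proof}
The complement of $L^\downarrow$ is $(\E^*)^{-1}(A^* \setminus L)$. For
a fixed transducer, it has a nondeterministic automaton of size
polynomial in that of the automaton for $L$. Retention asks whether $F$
is not included in it.\qed
\end{proof}

\begin{example}[Mutual declassification]\label{ex:mutual}
Let $P_1$ hide $a$ until a later $b$ occurs, and let $P_2$ hide $b$ until
a later $a$ occurs. On $(ba)^n$, the schedule $P_1P_2P_1\cdots$ removes
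one letter per step. Hence no bounded number of steps gives the whole
iteration, even for two uniform policies.

Now add a second channel: $P_1$ also hides $c$ until a later $d$, and
$P_2$ hides $d$ until a later $c$. Both policies become selective. They
consume the two halves of $(ba)^n(dc)^n$ in lock-step, at an arbitrary
distance from each other.
\end{example}

\section{Families with a rational iteration}\label{sec:rational}

\subsection{Gluing schedules}

An eraser that deletes an occurrence of $c$ also deletes all later ones.
Hence:
\begin{equation}\label{eq:first}
\mbox{the occurrences of $c$ in $w$ that survive $\sigma$ are the first
$|\sigma(w)|_c$ ones.}
\end{equation}
For $B \subseteq A$, let $E^B$ be the eraser with the same guards as $E$
and with erasable letters $\{c \in C_E \mid G_E(c) \cap B =
\emptyset\}$. By definition,
\begin{equation}\label{eq:split}
E(uv) = E^{B}(u)\, E(v) \qquad \mbox{where } B = \al(v),
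\end{equation}
and the two factors are what is left of $u$ and of $v$. For $\sigma =
E_1 \cdots E_n$, put $\sigma^B = E_1^B \cdots E_n^B$. We say that
$\sigma$ is \emph{$B$-steady on $v$} if $\al(v) = \al(\sigma(v)) = B$.
All the intermediate words then have alphabet $B$, and so $\sigma(uv) =
\sigma^B(u)\,\sigma(v)$.

Thus the two sides of a cut interact in only two ways: through the
alphabet of the right side, which changes at most $|A|$ times, and
through the schedule that they share. The next property bounds the
second interaction.

\begin{definition}[Gluing]
The family $\E$ \emph{glues with $N$ colours} if its schedules can be
coloured with $N$ colours so that the following holds for all $B
\subseteq A$ and $u,v,v' \in A^*$. If $\sigma$ is $B$-steady on $v$,
$\tau$ is $B$-steady on $v'$, and they have the same colour, then some
schedule $\rho$ satisfies
\[
\rho^B(u) = \sigma^B(u) \qquad \mbox{and} \qquad \rho(v') = \tau(v').
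\]
\end{definition}

\begin{lemma}\label{lem:glue}
If $\E$ glues with $N$ colours, then $\E^*$ is rational, and a
transducer for it can be computed from $\E$ and $N$.
\end{lemma}
\begin{proof}
A \emph{marked word} is a word $\mathbf{w}$ over $A \times \{0,1\}$; its
underlying word over $A$ is written $w$. A schedule \emph{realizes}
$\mathbf{w}$ if the positions of $w$ that survive it are exactly those
marked $1$. Let $M$ be the set of marked words realized by some
schedule. It suffices to compute an automaton for $M$, and then to
replace its labels $(a,1)$ by $a|a$ and $(a,0)$ by $a|\eps$.

Given a schedule $\sigma$ and a word $v$, write $\sigma = \sigma_0 E_1
\sigma_1 \cdots E_r \sigma_r$, where $E_1, \ldots, E_r$ are the steps at
which the alphabet of what is left of $v$ shrinks. Let $B_0 \supsetneq
\cdots \supsetneq B_r$ be the successive alphabets. The \emph{signature}
of $(\sigma,v)$ consists of the sequences of the $B_j$, of the $E_j$ and
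of the colours of the $\sigma_j$. Since $r \leq |A|$, a bound $s$ on the
number of signatures can be computed from $\E$ and $N$.

Suppose that $\sigma$ realizes $\mathbf{u}\mathbf{v}$, that $\tau$
realizes $\mathbf{u}'\mathbf{v}'$, and that $(\sigma,v)$ and $(\tau,v')$
have the same signature. We claim that $\mathbf{u}\mathbf{v}' \in M$.
Write $\tau = \tau_0 E_1 \tau_1 \cdots E_r \tau_r$ as above. Let $u_j$
and $v_j$ be what is left of $u$ and $v$ just before $\sigma_j$, in the
run of $\sigma$ on $uv$. Let $v'_j$ be what is left of $v'$ just before
$\tau_j$. Gluing gives schedules $\rho_j$ with
\[
\rho_j^{B_j}(u_j) = \sigma_j^{B_j}(u_j) \qquad \mbox{and} \qquad
\rho_j(v'_j) = \tau_j(v'_j).
\]
The second equality shows that $\rho_j$ is $B_j$-steady on $v'_j$.
By~\eqref{eq:split}, for $j<r$ the schedule $\rho_j E_{j+1}$ maps $u_j
v'_j$ to $u_{j+1} v'_{j+1}$, factor by factor. So on $uv'$, the schedule
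$\rho_0 E_1 \rho_1 \cdots E_r \rho_r$ leaves of $u$ the same word as
$\sigma$ does, and of $v'$ the same word as $\tau$ does.
By~\eqref{eq:first} it leaves the same positions, which proves the claim.

Associate with $\mathbf{u}$ the set of signatures of all pairs
$(\sigma,v)$ such that $\sigma$ realizes $\mathbf{u}\mathbf{v}$ for some
marking $\mathbf{v}$ of $v$. By the claim, this set determines the
residual $\mathbf{u}^{-1}M$. Hence the minimal automaton of $M$ has at
most $2^s$ states. Its states are reached, and pairwise distinguished,
by words of length less than $2^s$, so finitely many membership tests
determine it. Membership of $\mathbf{w}$ in $M$ is decidable: steps that
delete nothing can be dropped, so schedules of length at most $|w|$
suffice.\qed
\end{proof}

\subsection{At most one selective policy}

\begin{theorem}\label{th:one}
If $\E$ consists of finitely many uniform erasers and at most one
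selective policy, then $\E^*$ and $\Ep^*$ are effectively rational.
\end{theorem}
\begin{proof}
As $\pop$ is uniform, it is enough to treat $\E$. Let $P$ be the
selective policy, if any. Colour a schedule according to whether it
contains $P$, and let $B,u,v,v',\sigma,\tau$ be as in the definition of
gluing.

Call a uniform eraser $E$ \emph{right} if $G_E \cap B \neq \emptyset$.
In this case $E^B$ is the identity. Call it \emph{left} if $G_E \cap B =
C_E \cap B = \emptyset$. In this case $E$ is the identity on $B^*$. A
uniform eraser of neither kind deletes, from any word of $B^*$, all
occurrences of some letter of $B$. So it does not occur in $\sigma$ or
$\tau$. Remove the right erasers from $\sigma$ and the left erasers from
$\tau$. This changes neither $\sigma^B(u)$ nor $\tau(v')$.

If $P$ occurs in neither schedule, take $\rho = \sigma\tau$. Otherwise
write $\sigma = \sigma_0\sigma_1\sigma_2$ and $\tau =
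\tau_0\tau_1\tau_2$, where the middle factors extend from the first to
the last occurrence of $P$, inclusive. Take
\[
\rho = \sigma_0\,\tau_0\,\sigma_1\,\tau_1\,\sigma_2\,\tau_2 .
\]
The maps $\tau_0^B$ and $\tau_2^B$ are the identity, and $\tau_1^B$ is a
power of the policy $P^B$. Since $P^B$ is idempotent and is the last
step of $\sigma_1^B$, we get $\rho^B(u) = \sigma^B(u)$. On $B^*$, the
maps $\sigma_0$ and $\sigma_2$ are the identity, and $\sigma_1$ is a
power of $P$, which is absorbed by the first step of $\tau_1$. Hence
$\rho(v') = \tau(v')$, and Lemma~\ref{lem:glue} applies.\qed
\end{proof}

In particular, any conjunction of instances of INI, Strict Removal and
Strict Deletion, each with its own partition of the alphabet, together
with one instance of INISD, has effectively regular repairs on regular
languages.

\subsection{Interlocked families}

The \emph{guard graph} of $\E$ has vertex set $A$, and an arc $c
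\xrightarrow{E} d$ whenever $c \in C_E$ and $d \in G_E(c)$. Cycles are
directed and simple, and loops count as cycles. A set $B \subseteq A$
\emph{contains} a cycle if it contains all its vertices. It
\emph{blocks} a cycle if the cycle has an arc $c \xrightarrow{E} d$ with
$G_E(c) \cap B \neq \emptyset$.

\begin{definition}[Interlocked family]
The family $\E$ is \emph{interlocked} if, for all cycles $X$ and $Y$ of
its guard graph, the vertex set of $Y$ blocks $X$.
\end{definition}

\begin{example}
The two-channel pair of Example~\ref{ex:mutual} is not interlocked,
because of the cycles $a \leftrightarrow b$ and $c \leftrightarrow d$.
It becomes interlocked if we add $b$ to the guards of $c$ and $c$ to the
guards of $b$. Both policies are then still selective.
\end{example}

In the absence of cycles, only a bounded amount of information about a
schedule matters. Let $\sigma = E_1 \cdots E_n$. For sequences $\alpha$
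of at most $|A|$ members of $\E$, define a time $t_\sigma(\alpha)$ by
$t_\sigma(\eps) = n$ and
\[
t_\sigma(\alpha E) = \max\{s \leq t_\sigma(\alpha) \mid E_s = E\} - 1 .
\]
This is undefined if $t_\sigma(\alpha)$ is undefined or if there is no
such $s$. The \emph{profile} of $\sigma$ is the set of pairs
$(\alpha,\beta)$ for which both times are defined and $t_\sigma(\alpha)
\leq t_\sigma(\beta)$. It determines the domain of $t_\sigma$, and the
number of profiles has a computable bound.

\begin{lemma}\label{lem:acyclic}
Let $\sigma$ and $\tau$ have the same profile, and suppose that $\al(v)$
contains no cycle. Then $\sigma(v) = \tau(v)$. Moreover, if $\hat\tau$
is obtained by inserting steps $\pop$ into $\tau$, then some
$\hat\sigma$ obtained by inserting steps $\pop$ into $\sigma$ satisfies
$\hat\sigma(v) = \hat\tau(v)$.
\end{lemma}
\begin{proof}
Given a schedule $E_1 \cdots E_n$ and \emph{cuts} $|v| \geq k_0 \geq
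\cdots \geq k_n \geq 0$, define sets of positions of $v$ as follows:
$Z_0 = \{1,\ldots,k_0\}$, and $Z_t$ consists of the positions $i \leq
k_t$ that survive when $E_t$ is applied to the subword on $Z_{t-1}$. As
the cuts vary, $Z_n$ ranges over the results of all ways of inserting
steps $\pop$. The constant cuts $|v|$ correspond to inserting none.

The sets $Z_t$ decrease, so a guard present at the last application of
an eraser was present at all earlier ones. Consequently, a position $i$
with letter $c$ belongs to $Z_t$ if and only if
\begin{itemize}
\item[(a)] $i \leq k_t$, and
\item[(b)] for each $E$ with $c \in C_E$ that occurs in $E_1 \cdots
E_t$, last at index $s$, the set $Z_{s-1}$ contains a position $i' > i$
with letter in $G_E(c)$.
\end{itemize}

Let $k$ be cuts for $\tau$, with sets $Z_t$. Define cuts $k'$ for
$\sigma$ by $k'_{t_\sigma(\alpha)} = k_{t_\tau(\alpha)}$. Since the
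profiles agree, this is well defined and non-increasing on the image of
$t_\sigma$. Give every other time the value of the next time in this
image, which exists because the image contains the length of $\sigma$.
If $k$ is constant, so is $k'$. Let $Z'_t$ be the resulting sets.

Let $\rk(c) < |A|$ be the length of a longest path from $c$ in the guard
graph restricted to $\al(v)$. We show by induction on $\rk(c)$ that, for
each position $i$ with letter $c$ and each $\alpha$ in the common domain
with $|\alpha| + \rk(c) < |A|$,
\[
i \in Z'_{t_\sigma(\alpha)} \iff i \in Z_{t_\tau(\alpha)} .
\]
Condition (a) is the same on both sides. On both sides, condition (b)
concerns the erasers $E$ with $c \in C_E$ for which $\alpha E$ is in the
domain. It refers to $Z'_{t_\sigma(\alpha E)}$ and $Z_{t_\tau(\alpha
E)}$ respectively, and only at positions whose letter has smaller rank
than $c$. These agree by induction. Taking $\alpha = \eps$ gives both
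assertions.\qed
\end{proof}

\begin{theorem}\label{th:inter}
If $\E$ is a finite interlocked family of erasers, then $\E^*$ and
$\Ep^*$ are effectively rational.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:glue} to $\E$ and to $\Ep$. In both cases,
cycles refer to the guard graph of $\E$. Colour a schedule by the
profile that it has once the added steps $\pop$ are removed. Let
$B,u,v,v',\sigma,\tau$ be as in the definition of gluing. If $B =
\emptyset$, then $v' = \eps$ and we take $\rho = \sigma$. Otherwise
$\pop^B$ is the identity, and there are two cases.

If $B$ contains no cycle, Lemma~\ref{lem:acyclic} gives a schedule
$\rho$ with $\rho(v') = \tau(v')$ that differs from $\sigma$ only by
steps $\pop$ (for $\E$, it is $\sigma$ itself). Then $\rho^B(u) =
\sigma^B(u)$.

If $B$ contains a cycle, then $B$ blocks every cycle. The guard graph of
the family $(E^B)_{E \in \E}$ consists of the arcs $c \xrightarrow{E} d$
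with $G_E(c) \cap B = \emptyset$, so it is acyclic.
Lemma~\ref{lem:acyclic}, applied to this family and to $u$, gives
$\tau^B(u) = \sigma^B(u)$. We take $\rho = \tau$.\qed
\end{proof}

\section{Repair under two policies}\label{sec:two}

In this section, $\E$ consists of two policies $P_1$ and $P_2$. A letter
is \emph{neutral} if it is neither erasable nor a guard in either
policy, that is, if it is an ordinary visible event for both agents.

\subsection{A dichotomy}

\begin{theorem}\label{th:dich}
For a pair $\E$ of policies, the following are equivalent:
\begin{enumerate}
\item $\E$ is interlocked;
\item $\E^*$ is rational;
\item $L^\downarrow$ is regular for every regular $L$;
\item the retention problem for $\E$ is decidable.
\end{enumerate}
If $A$ has a neutral letter, they are also equivalent to
\begin{enumerate}
\item[5.] $L^\uparrow$ is regular for every regular $L$,
\end{enumerate}
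and to each of 2, 3 and 4 stated for $\Ep$, with $L$ prefix-closed.
\end{theorem}

Theorem~\ref{th:inter} and Proposition~\ref{prop:repair} show that
condition 1 implies all the others. For the converse, we fix two cycles
$X$ and $Y$ such that the vertex set of $Y$ does not block $X$, and we
use them as the two ends of a queue.

If $c \xrightarrow{P_i} d \xrightarrow{P_j} e$ are consecutive arcs,
then $d \notin C_{P_i}$ and $d \in C_{P_j}$. So labels alternate along a
cycle, there are no loops, and each letter on a cycle is erasable in
exactly one policy. Our assumption therefore says that \emph{no arc goes
from a letter of $X$ to a letter of $Y$}. In particular, $X$ and $Y$ are
disjoint.

Enumerate the letters of $X$ periodically as $x_1, x_2, \ldots$, so that
$x_k$ is a guard of $x_{k+1}$, and $x_k$ is erasable in $P_1$ for odd
$k$ and in $P_2$ for even $k$. Enumerate $Y$ as $y_1, y_2, \ldots$ in
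the same way. Let $m \geq 2$ be a common multiple of the two lengths.

Let $\Omega = \{\enq{1}, \enq{2}, \deq{1}, \deq{2}\}$, where the
\emph{send} $\enq{i}$ appends the value $i$ to a queue and the
\emph{receive} $\deq{i}$ removes it. Let $Q \subseteq \Omega^*$ be the
set of words in which the sends and the receives carry the same sequence
of values, and the $j$-th send precedes the $j$-th receive for all $j$.
These are the behaviours of a FIFO queue that starts and ends empty. The
language $Q$ is not regular. It is undecidable whether $Q$ meets a given
regular language, since finite automata with one queue simulate Turing
machines (see~\cite{BZ83}).

Call $z \in \Omega^+$ \emph{matched} if, for some $i$, its last letter
is $\deq{i}$ and its last send exists and is $\enq{i}$. In this case,
let $\partial z$ be $z$ without these two letters. For $z \neq \eps$,
\begin{equation}\label{eq:queue}
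z \in Q \iff z \mbox{ is matched and } \partial z \in Q .
\end{equation}
Define a morphism $h : \Omega^* \rightarrow A^*$ by
\[
h(\enq{i}) = x_m^{\,i}\, x_{m-1} \cdots x_1, \qquad
h(\deq{i}) = y_m^{\,i}\, y_{m-1} \cdots y_1 .
\]
The four images form a prefix code, so $h$ is injective.

\begin{lemma}\label{lem:round}
If $z$ is matched, there are words $h(z) = w_0, w_1, \ldots, w_m =
h(\partial z)$ such that, for each $k < m$, one policy maps $w_k$ to
$w_{k+1}$ and the other fixes $w_k$. The words $w_1, \ldots, w_{m-1}$
are not in $h(\Omega^*)$.
\end{lemma}
\begin{proof}
An \emph{$X$-run} of a word is a maximal block of equal letters in its
projection on the letters of $X$; $Y$-runs are defined likewise. From
right to left, the $X$-runs of $h(z)$ are powers of $x_1, x_2, x_3,
\ldots$, and their number is a multiple of $m$. The same holds for $Y$.
Let $w_k$ be $h(z)$ without its last $k$ $X$-runs and its last $k$
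$Y$-runs. Then $w_m = h(\partial z)$. For $0 < k < m$, the number of
$Y$-runs of $w_k$ is not a multiple of $m$, so $w_k \notin h(\Omega^*)$.

Let $k < m$. In $w_k$, every occurrence outside the last $X$-run and the
last $Y$-run has a guard in the next run of its own cycle, so it
survives both policies. The last $Y$-run is a suffix of $w_k$, because
$z$ ends with a receive. The last $X$-run is followed only by letters of
$Y$. As there is no loop and no arc from $X$ to $Y$, no occurrence in
these two runs is followed by one of its guards. Their letters $x_{k+1}$
and $y_{k+1}$ are erasable in the same policy, and only in that one.\qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:dich}.}
With $X$ and $Y$ as above, we show that conditions 3 and 4 fail, and
with them condition 2. Consider the regular language
\[
L_0 = A^* \setminus h(\{z \in \Omega^+ \mid z \mbox{ is not matched}\}).
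\]
It contains $\eps$, so $\eps \in L_0^\downarrow$. If $z \neq \eps$ is
not matched, then $h(z) \notin L_0^\downarrow$. If $z$ is matched,
Lemma~\ref{lem:round} gives $\E^*(h(z)) = \{w_0, \ldots, w_{m-1}\} \cup
\E^*(h(\partial z))$, with $w_0, \ldots, w_{m-1} \in L_0$.
By~\eqref{eq:queue} and induction on $|z|$,
\begin{equation}\label{eq:code}
h(z) \in L_0^\downarrow \iff z \in Q .
\end{equation}
Hence $L_0^\downarrow$ is not regular. Moreover, a regular language $R$
meets $Q$ if and only if $h(R)$ meets $L_0^\downarrow$. So retention is
undecidable, even for the fixed system $L_0$.

Now let $\#$ be a neutral letter and $A_0 = A \setminus \{\#\}$. The
language
\[
L_1 = A_0^* \cup (L_0 \cap A_0^*)\,\#
\]
is regular and prefix-closed. For $w \in A_0^*$ we have $P_i(w\#) =
P_i(w)\#$, while $\pop$ maps $w\#$ into $A_0^*$, an $\Ep$-secure subset
of $L_1$. By~\eqref{eq:code}, the word $h(z)\#$ is in the greatest
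$\Ep$-secure sublanguage of $L_1$ if and only if $z \in Q$. So
conditions 3 and 4, and hence 2, also fail for $\Ep$.

For condition 5, let $L_2 = \{(h(\enq{1}\,\deq{1}\,\deq{1})\,\#)^n \mid
n \geq 1\}$. The letters $\#$ stay in place and have no effect on the
others. For $k < n$, the word
$\partial^k((\enq{1}\,\deq{1}\,\deq{1})^n)$ is matched, and is obtained
by removing the last $k$ sends and the last $k$ receives. By the proof
of Lemma~\ref{lem:round}, each step that changes the word removes one
$X$-run, until none is left. So the $n$-th word of $L_2$ has exactly one
image whose projection on $X$ is $h(\enq{1})$. It corresponds to $k =
n-1$, and has $n+1$ receives left. This number is even when $n = 2j+1$,
and therefore
\[
L_2^\uparrow \cap h(\enq{1})\,\bigl(h(\deq{1}\,\deq{1})\#\bigr)^*\,\#^* =
\bigl\{h(\enq{1})\,\bigl(h(\deq{1}\,\deq{1})\#\bigr)^{j+1}\,\#^j \mid j \geq 0\bigr\},
\]
which is not regular.\qed

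\medskip
In particular, retention is undecidable for the four-letter pair of
Example~\ref{ex:mutual}. So Theorem~\ref{th:one} does not extend to two
selective policies.

\begin{proposition}
Deciding whether a given pair of policies is interlocked is
coNP-complete.
\end{proposition}
\begin{proof}
A pair is not interlocked if and only if there are cycles $X$ and $Y$
with no arc from $X$ to $Y$, which is an NP condition. For hardness,
take a CNF formula with variables $v_1, \ldots, v_n$ and clauses
$\gamma_1, \ldots, \gamma_r$, and build the following graph.
\begin{itemize}
\item The \emph{variable part} has arcs $s_{i-1} \rightarrow \lambda
\rightarrow s_i$ for $\lambda \in \{v_i, \neg v_i\}$, where $s_n = s_0$.
\item The \emph{clause part} has arcs $t_{j-1} \rightarrow (j,\lambda)
\rightarrow t_j$ for $\lambda \in \gamma_j$, where $t_r = t_0$.
\item Each vertex $(j,\lambda)$ receives an arc from the literal
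opposite to $\lambda$, and there is an arc $t_0 \rightarrow s_0$.
\end{itemize}
The graph is bipartite, with the literals and the $t_j$ on one side. So
it is the guard graph of two policies, each erasing one side.

A cycle either lies in the variable part and contains $s_0$, or lies in
the clause part and contains $t_0$, or uses the arc $t_0 \rightarrow
s_0$. If there is no arc from $X$ to $Y$, then $X$ must be of the first
kind and $Y$ of the second. Cycles of the first kind correspond to truth
assignments. Cycles of the second kind choose one literal in each
clause. There is no arc from $X$ to $Y$ exactly when $X$ makes all the
chosen literals true. So the pair is interlocked if and only if the
formula is unsatisfiable.\qed
\end{proof}

\subsection{Least secure extensions}

For regular $L$, membership in $L^\downarrow$ is always decidable,
because $\E^*(w)$ is finite and computable. This is not so for
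$L^\uparrow$.

\begin{theorem}\label{th:re}
There is a pair $\E$ of policies, over a fixed alphabet containing
letters $\ell, \mathtt{0}, \mathtt{1}, \#$, with the following property.
For every recursively enumerable $T \subseteq
\{\mathtt{0},\mathtt{1}\}^*$, there is a prefix-closed regular language
$L$ such that, for all $u \in \{\mathtt{0},\mathtt{1}\}^*$,
\[
u \in T \iff \ell u \# \in \E^*(L) \iff \ell u \# \in \Ep^*(L).
\]
\end{theorem}
\begin{proof}
\emph{The policies.} Consider five \emph{columns} $0, \ldots, 4$. A
\emph{shape} is a singleton set of columns, or a set $\{0,j\}$ with $j
\in \{1,2,3\}$. The alphabet has a letter $a_S$ for each shape $S$, a
letter $b_j$ for each column $j$, and neutral letters $\mathtt{0},
\mathtt{1}, \#$. We put $\ell = a_{\{4\}}$. The policy $P_1$ erases the
$a_S$ and the policy $P_2$ erases the $b_j$, with
\[
G_{P_1}(a_S) = \{b_j \mid j \in S\}, \qquad
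G_{P_2}(b_j) = \{a_S \mid j \in S\}.
\]
The \emph{pieces} are the words $p_j = b_j\, a_{\{j\}}$, of shape
$\{j\}$, and $p_{0j} = b_0 b_j\, a_{\{0,j\}}$, of shape $\{0,j\}$.

Read a product of pieces and neutral letters from right to left, and
stack the pieces. The columns have heights $H_j$, initially $0$. A piece
of shape $S$ gets the \emph{level} $\lambda = 1 + \max_{j \in S} H_j$,
and sets $H_j$ to $\lambda$ for all $j \in S$.

Under the schedule $P_1P_2P_1\cdots$, a piece of level $\lambda$ loses
its letter $a_S$ at step $2\lambda - 1$ and its letters $b_j$ at step
$2\lambda$. This follows by induction from right to left. The guards
that follow $a_S$ lie in previously stacked pieces sharing a column with
$S$, so the last of them disappears at step $2\lambda - 2$ (there is
none if $\lambda = 1$). The guards that follow $b_j$ are this $a_S$ and
letters in pieces of lower level.

\smallskip
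\emph{The machines.} Consider finite automata whose labels are
$\mathtt{0}$, $\mathtt{1}$ and instructions $\inc_j, \dec_j, \zero_j$
for $j \in \{1,2,3\}$. The instructions act on three counters with
values in $\mathbb{Z}$, initially $0$. An accepted sequence is
\emph{valid} if counter $j$ is $0$ at each $\zero_j$ and all counters
end at $0$.

Every recursively enumerable language over $\{\mathtt{0},\mathtt{1}\}$
is the projection of the set of valid sequences of such an automaton.
Indeed, it is accepted by a machine with two counters over $\mathbb{N}$
and a one-way input~\cite[Chap.~7]{HU79}. We may assume that the machine
empties its counters before accepting, and tests for a nonzero value by
a decrement followed by an increment. After each of its instructions
$\dec_j$, insert
\[
(\dec_j\, \inc_3)^*\; \zero_j\; (\dec_3\, \inc_j)^*\; \zero_3 .
\]
With counter $3$ at $0$, these tests can be passed if and only if
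counter $j$ is nonnegative, and all values are then restored. We fix
such an automaton for the mirror image of $T$.

\smallskip
\emph{The language.} Let $g$ fix $\mathtt{0}$ and $\mathtt{1}$. For
$\{j,k,k'\} = \{1,2,3\}$ with $k<k'$, let
\[
g(\inc_j) = p_j^4\, p_4, \qquad
g(\dec_j) = p_0^4\, p_k^4\, p_{k'}^4\, p_4^3, \qquad
g(\zero_j) = p_{0j}\, p_k\, p_{k'}\, p_4 .
\]
For an accepted sequence $\iota = \iota_1 \cdots \iota_r$, valid or not,
put $w_\iota = \ell\, g(\iota_r) \cdots g(\iota_1)\, \#$. Let $L$ be the
set of prefixes of these words. It is regular.

Let $n$ be the number of pieces $p_4$ in $w_\iota$, so that $H_4 = n$ at
the end. The shapes of the other pieces have total size $4n$. Such a
piece, of shape $S$, increases $H_0 + \cdots + H_3$ by at least $|S|$,
with equality exactly when the columns of $S$ have equal heights. Hence
all levels are at most $n$ if and only if each piece $p_{0j}$ is stacked
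when $H_0 = H_j$, and $H_0 = \cdots = H_3$ at the end. As long as the
first of these two conditions holds, $H_j - H_0$ is four times the value
of counter $j$ after each instruction. Therefore \emph{$\iota$ is valid
if and only if all levels are at most $n$}.

A word containing $\#$ can only be obtained from a complete word
$w_\iota$, and without using $\pop$. Since $P_2$ fixes $w_\iota$ and
both policies are idempotent, the images of $w_\iota$ are the words met
along the schedule $P_1P_2P_1\cdots$. The initial $\ell$ is deleted at
step $2n+1$, and by~\eqref{eq:first} no other occurrence of $\ell$
outlives it. So some image lies in $\ell\{\mathtt{0},\mathtt{1}\}^*\#$
if and only if all pieces have disappeared by step $2n$, that is, if and
only if $\iota$ is valid. That image is $\ell u \#$, where $u$ is the
mirror image of the projection of $\iota$ on
$\{\mathtt{0},\mathtt{1}\}$.\qed
\end{proof}

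Taking $T$ undecidable gives one finite-state system whose least secure
extension has an undecidable membership problem.

\section{Related works}\label{sec:relw}

The observers studied here come from~\cite{BM14}, which builds
on~\cite{Mantel00,BD12,MY13} and deals with verification. The
rationality of the iteration of $\ldel$, shown there, is the case of
Theorem~\ref{th:one} with a single eraser. Mullins and
Yeddes~\cite{MY13} propose to study secure sublanguages and extensions
for one Orwellian projection, and enforcement of opacity under such an
observation is the subject of~\cite{Yeddes16}. Modifying a language to
obtain a purge-based form of INI is studied in~\cite{YLB09}. To our
knowledge, the joint iteration of several selective observers has not
been considered.

For static projections, Dubreil, Darondeau and Marchand~\cite{DDM10}
study optimal control for opacity against one observer. Badouel et
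al.~\cite{BBBCD07} consider several static observers with arbitrary
regular secrets. They show that the optimal control need not be regular,
and give sufficient conditions for computing a finite one. This is the
closest problem to ours. Indeed, by~\cite[Sect.~3.2]{BM14}, closure
under an idempotent observer $P$ is equivalent to opacity of the set of
words that $P$ changes. So for a family of policies, $L^\downarrow$ is
the greatest sublanguage in which all these secrets are opaque, each for
its own observer. In our setting the observers are Orwellian and the
secrets are determined by them. We do not model uncontrollable events:
any behaviour may be removed.

Sufficient conditions for a transducer to have a regular transitive
closure are a theme of regular model checking, see for
instance~\cite{JN00}. Example~\ref{ex:mutual} and Theorem~\ref{th:dich}
show that it is not enough for each position to be modified at most
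once, when one step may act at two distant places.

Several of our tools are classical. The signatures in
Lemma~\ref{lem:glue} are a form of crossing sequences~\cite{Hennie65}.
The times $t_\sigma(\alpha)$ are given by the turtle programs, or
rankers, of~\cite{STV01,WI09}. The proof of Theorem~\ref{th:re} uses
heaps of pieces~\cite{Viennot86}, whose heights are computed by max-plus
automata~\cite{GM99}. Comparing such automata is
undecidable~\cite{Krob94}, and Hoogeboom and Kosters~\cite{HK04} obtain
undecidability from stacking a regular set of Tetris sequences without
holes. What is new in that proof is that two declassification policies
compute the levels of a heap.

\section{Conclusion}\label{sec:conc}

Repair separates INI from INISD, although their verification is handled
in the same way. Any finite family of uniform erasers with at most one
selective policy has a rational iteration, and so does any finite
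interlocked family. For two policies, being interlocked is the exact
boundary between effectively regular repair and an undecidable retention
problem.

We have not obtained an exact criterion for three or more policies. Being
interlocked is no longer necessary there: splitting each policy of the
two-channel pair into two uniform ones gives a family that is not
interlocked, but is covered by Theorem~\ref{th:one}. We leave open
whether rationality of the iteration is decidable for arbitrary finite
families, and whether retention can be decidable for a family whose
iteration is not rational.

\end{document}
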